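# Minimax Tracking With a Speed-Limited Probe Under Unknown but Bounded Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Simultaneous perturbation algorithms track a drifting minimum under almost arbitrary noise by moving the measurement point much faster than the minimum moves. We find the best possible accuracy when this point may move only $\rho$ times as fast. The functions are defined on $\mathbb R^d$ and have a growth constant $\mu$ and a fixed condition number of at least two. Functions and noise are independent of the algorithm's randomization, $\rho$ exceeds a constant multiple of $\sqrt d$, and the drift per step $\delta$ is small. For noise bounded by $c$ and a limit on every step, the minimax error has the order $(c/\mu)^{1/2}\max\{d^{1/2}\rho^{-1/4},d^{3/4}\rho^{-1/2}\}$, which faster sampling does not reduce. If only the average travel is limited, then as $\delta\to0$ this order is divided by $\ln^{3/4}(1/\delta)$ for bounded noise and by $\ln^{1/2}(1/\delta)$ for noise bounded in mean square. It is unchanged when only the noise differences are bounded.**

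***Index Terms*—Arbitrary noise, minimax lower bound, speed limit, SPSA, tracking, unknown but bounded noise.**

## I. Introduction

Minimization from noisy function values goes back to Kiefer and Wolfowitz [1]. Spall's simultaneous perturbation stochastic approximation (SPSA) [2] replaced their coordinate differences by one difference in a random direction. Polyak and Tsybakov [3] found the optimal rates of randomized search. Randomization also removes the need for centered or independent noise [4]. For stationary strongly convex problems with a Lipschitz gradient, the rate that is optimal under white noise remains attainable under almost arbitrary noise [5].

Granichin and Amelina [6] studied a drifting minimum. They bounded the tracking error of SPSA with a constant step-size, assuming only that differences of the noise are bounded, and applied the method to an unmanned air vehicle (UAV) looking for the center of an updraft. Minimax regret bounds for nonstationary problems with independent noise were obtained in [7].

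In these analyses the next measurement can be taken anywhere. A vehicle has to travel to it, and the noise can change during the journey. This note determines how far the result of [6] can be improved once that travel is counted.

Movement constraints have been studied in online learning. Patel [8] found a feasibility threshold for dynamic regret under a movement budget and left the minimax rate above it open. For finitely many actions with switching costs, lower bounds were derived from a random walk in [9] and from a multiscale random walk in [10]. Gan [11] obtained the exact order of that regret, gaining a logarithmic factor from randomly timed switches. These works do not treat tracking from function values in $\mathbb R^d$, where the algorithm also chooses the length and direction of every move.

We prove lower bounds for all randomized adaptive algorithms. For a fixed condition number, a speed ratio $\rho$ of order at least $\sqrt d$, and sufficiently fast sampling, we match them in all other parameters, including logarithms. The dependence on $\rho$ changes at $\rho=d$. To our knowledge these are the first minimax rates for this problem.

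Several tools are borrowed. The hard noise adapts the walks of [9], [10]. The scalar estimate of Lemma 1 uses random switching as in [11], together with an idea from the lower bounds for private counting [12], [13]: along a path in a tree, the maximum of a bounded sequence cannot often drop by much. To reach the range $\rho<d$ we use the van Trees inequality [14] with a data-dependent projection.

Section II gives the model and Section III the algorithms. The bounds are stated in Section IV and applied in Section V. Section VI concludes, and the Appendix contains the proofs.

## II. Tracking With Limited Motion and Assumptions

At each time $t=0,1,\ldots$ an algorithm places a probe at $x_t\in\mathbb R^d$ and observes
$$y_t=F_t(x_t)+v_t. \tag{1}$$
The point $x_t$ is a measurable function of the earlier observations and of the algorithm's own random element $\omega$. From $\omega,y_0,\ldots,y_t$ the algorithm forms an estimate $\hat\theta_t$ of the minimum point $\theta_t$ of $F_t$.

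The sequence $\{F_t,v_t\}$ is called the *environment* and may be random. The constants $\delta,c,\mu,M>0$ are known.

1) $\|\theta_t-\theta_{t-1}\|\le\delta$, and $\|\theta_0\|$ is bounded by a possibly unknown constant.

2) For all $x$,
$$|F_t(x)-F_{t-1}(x)|\le M\delta(\|x-\theta_{t-1}\|+\delta),\qquad \|\nabla F_t(x)-\nabla F_{t-1}(x)\|\le M\delta .$$

3) $\nabla F_t$ is $M$-Lipschitz, and $\langle x-\theta_t,\nabla F_t(x)\rangle\ge\mu\|x-\theta_t\|^2$ for all $x$.

4) The environment is independent of $\omega$.

Assumptions 1–3 specialize those of [6]. Assumption 4 is stricter than the independence required there. This strengthens our lower bounds and narrows our upper bounds.

*Example:* Assumptions 2 and 3 hold for $F_t(x)=F(x-\theta_t)$ if the drift obeys Assumption 1 and $F$ is $\mu$-strongly convex, has an $M$-Lipschitz gradient and is minimal at zero.

We consider three classes of noise $\mathcal N_3\subset\mathcal N_2\subset\mathcal N_0$, each defined by a condition for all $t$:
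$$\mathcal N_3:\ |v_t|\le c;\qquad \mathcal N_2:\ Ev_t^2\le c^2;\qquad \mathcal N_0:\ E(v_t-v_{t-1})^2\le4c^2 .$$
Noise in any of these classes satisfies Assumption 1 of [6]. The subscripts will be exponents in the rates.

The motion of the probe is restricted in one of two ways.

- **(S)** *Speed limit:* $\|x_t-x_{t-1}\|\le s$ for all $t$.
- **(B)** *Travel budget:* $\limsup_{T\to\infty} T^{-1}\sum_{t=1}^TE\|x_t-x_{t-1}\|\le s$ in every environment of the class considered.

Put $\kappa=M/\mu$, $\rho=s/\delta$, $K=\max\{\rho,d\}$, and
$$R=\Big(\frac{d^2c^2K}{\mu^2\rho^2}\Big)^{1/4},\qquad X=\frac{R}{K\delta},\qquad \ell=1+\ln X,\qquad R_p=R\,\ell^{-p/4}. \tag{2}$$
We work under the condition $X\ge1$. For fixed $\rho$ it holds whenever $\delta$ is small enough, that is, whenever sampling is fast enough.

Below, $C,C_1,C_2,\ldots$ are positive absolute constants, and $A\lesssim A'$ means $A\le CA'$.

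## III. Test Perturbations and Estimation Algorithms

Both algorithms are tuned to an accuracy $r$ and use the perturbation radius
$$\beta=r\rho/K\le r .$$
Since $1\le\ell\le X$, for $r=R_p$ with $p\in\{0,2,3\}$ we have
$$X^{1/4}\le\beta/s\le X. \tag{3}$$
A *Bernoulli direction* is a vector $u$ with independent components equal to $\pm d^{-1/2}$ with probability $1/2$. The current estimate is denoted by $z$. Initially $z=0$.

### A. Estimating a Difference From One Switch

Suppose that $y_0,\ldots,y_n$ are measured at one point up to time $\sigma$ and at another point afterwards. We define three estimates $J_p$ of the change in the function value.

The rule $J_0$ is the usual one: $n=1$, $\sigma=0$ and $J_0=y_1-y_0$.

For the other two, let $n=4^k$ with $k\ge1$, and draw $\sigma$ uniformly from $I_0=\{0,\ldots,n-1\}$. For $j=1,\ldots,k$, split $I_{j-1}$ into consecutive quarters $Q_j^1,\ldots,Q_j^4$, and let $I_j$ be the quarter containing $\sigma$. Set $\varepsilon_j=1$ if $I_j=Q_j^2$, $\varepsilon_j=-1$ if $I_j=Q_j^4$, and $\varepsilon_j=0$ otherwise. Let $Z_0=y_{\sigma+1}-y_\sigma$.

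For $J_2$, let $Z_j$ be the mean of $y$ over $Q_j^3$ minus its mean over $Q_j^1$, and put
$$J_2=\frac{Z_0+\sum_{j=1}^k\varepsilon_jZ_j}{1+\#\{j:\varepsilon_j=1\}} .$$

For $J_3$, let $Z_j=\max_{Q_j^3}y-\max_{Q_j^1}y$, and let $\psi$ be the projection onto $[-64c/k,64c/k]$. Then $J_3$ is the unique zero of the strictly decreasing function
$$G(h)=\frac{Z_0-h}{\sqrt k}+\sum_{j:\,\varepsilon_j=1}\psi(Z_j-h)-\sum_{j:\,\varepsilon_j=-1}\psi(Z_j). \tag{4}$$
The scales with $\varepsilon_j=1$ see the switch. Those with $\varepsilon_j=-1$ serve as randomized controls.

### B. Algorithm for a Travel Budget

For the class $\mathcal N_p$ take $r=R_p$, $\tau=\lceil16\beta/s\rceil$, $k=\lfloor\log_{16}\tau\rfloor$ and $\alpha=(C_2\mu\kappa^2K)^{-1}$, with $C_2$ sufficiently large.

Divide time into blocks of $\tau$ steps. In each block draw $\sigma$ and a Bernoulli direction $u$, independently of each other and of earlier draws. Hold the probe at $z-\beta u$ up to local time $\sigma$ and at $z+\beta u$ for the rest of the block. Then replace $z$ by
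$$z'=z-\alpha\hat g,\qquad \hat g=\frac{d}{2\beta}\,u\,J_p(y_0,\ldots,y_n). \tag{5}$$
For $p=0$ this is the algorithm of [6] with pauses inserted.

### C. Algorithm for a Speed Limit

Take $r=R$ and a power of two $m$ with $K\le m<2K$. A *leg* lasts $\lceil2\beta/s\rceil$ steps, which suffices to cover a distance $2\beta$.

In each cycle, take $d$ columns of an $m\times m$ Hadamard matrix (cf. [15]) and multiply all rows and columns by fresh independent random signs. Let $u_1,\ldots,u_m$ be the rows divided by $\sqrt d$. Each is a Bernoulli direction, and
$$\frac dm\sum_iu_iu_i^{\mathsf T}=I,\qquad E\langle u_i,u_j\rangle=0\quad(i\ne j). \tag{6}$$
The probe starts at $z$. For $i=1,\ldots,m$, it moves in one leg to $z-\beta u_i$ and records $y_i^-$, then in one leg to $z+\beta u_i$ and records $y_i^+$. Put
$$\hat g=\frac{d}{2\beta m}\sum_iu_i(y_i^+-y_i^-),\qquad z'=z-\alpha\hat g,\qquad \alpha=\min\Big\{\frac{\mu}{M^2},\frac{\rho r}{\|\hat g\|}\Big\}. \tag{7}$$
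The probe reaches $z'$ in $m$ further legs, since $\beta+\rho r\le2m\beta$. Thus (S) holds.

## IV. Lower and Upper Bounds of Residuals of Estimation

*Definition:* The *residual* of an algorithm in an environment is
$$\limsup_{t\to\infty}\big(E\|\hat\theta_t-\theta_t\|^2\big)^{1/2}.$$
The *minimax residual* is the infimum, over the permitted algorithms, of the worst residual over environments satisfying Assumptions 1–4. We denote it by $L^S$ for restriction (S) with noise in $\mathcal N_3$, and by $L_p^B$ for restriction (B) with noise in $\mathcal N_p$.

*Theorem 1:* **If** $M\ge2\mu$, $\rho\ge\sqrt d$ and $X\ge1$, **then**
$$L^S\ge R/C,\qquad L_p^B\ge R_p/C\quad(p=0,2,3).$$

*Theorem 2:* There is an absolute constant $C_1$ with the following property. **If** $\rho\ge C_1\kappa\sqrt d$ and $X\ge1$, **then** algorithm (7) satisfies (S), algorithm (5) satisfies (B), and they give
$$L^S\le C\kappa^2R,\qquad L_p^B\le C\kappa^2R_p\quad(p=0,2,3).$$

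Both theorems are proved in the Appendix.

*Remarks:*

1) For fixed $\kappa\ge2$ and in the range of Theorem 2,
$$L^S\asymp\sqrt{c/\mu}\cdot\begin{cases}d^{3/4}\rho^{-1/2},&\rho\le d,\\ d^{1/2}\rho^{-1/4},&\rho\ge d.\end{cases}$$
While the minimum moves a distance $r$, the probe travels $\rho r$. When $\rho<d$, it can explore all $d$ directions only with perturbations shorter than the error itself. This explains the change of exponent.

2) When only noise differences are bounded, as in [6], the algorithm of [6] with pauses has the optimal order under (B) in this range.

When the noise itself is bounded, that algorithm loses the factor $\ell^{3/4}$ however it is tuned. Indeed, the hard noise constructed for $\mathcal N_0$ has $|v_{t+1}-v_t|\le2c$ surely. Fix a family of disjoint pairs $(t,t+1)$. Replace the noise by $\mp(v_{t+1}-v_t)/2$ on each pair and by zero elsewhere. The new noise is in $\mathcal N_3$, and an algorithm that uses only the differences over these pairs behaves exactly as before. The lower bound $R/C$ therefore applies to it.

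3) White noise is polynomially easier. Suppose that the $v_t$ are centered and uncorrelated, with $Ev_t^2\le c^2$. In (5), take $r=RX^{-1/5}$, switch at the middle of the block, and use the difference of the two sample means. Bounds (10) and (11) below remain valid, so under the conditions of Theorem 2 the residual is at most $C\kappa^2RX^{-1/5}$. For $\rho\ge d$ this equals $C\kappa^2(d^2c^2\delta/\mu^2)^{1/5}$, whatever the budget.

## V. Applications

### A. UAV Soaring

Let a vehicle of top speed $V$ follow an updraft center that moves in the plane with speed at most $U$. For the sampling period $T_s$ we have $s=VT_s$ and $\delta=UT_s$. Consider the class given by Assumptions 1–4 and $\mathcal N_3$, with fixed $\kappa\ge2$, sufficiently large $V/U$ and small $T_s$. The best guaranteed accuracy has the order
$$(c/\mu)^{1/2}(U/V)^{1/4}.$$
The sampling period does not appear, so a faster sensor cannot replace a faster vehicle. The lower bound persists under further restrictions, such as a minimal turning radius. The upper bound does not take these into account.

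### B. Retuning With Limited Total Movement

In resource allocation a setting can often be changed at once, at a cost proportional to the size of the change. This is restriction (B). Fix $d,c,\mu$, $\kappa\ge2$ and $\rho\ge C_1\kappa\sqrt d$, and let $\delta\to0$. Then
$$L_0^B\asymp1,\qquad L_2^B\asymp\ln^{-1/2}(1/\delta),\qquad L_3^B\asymp\ln^{-3/4}(1/\delta).$$
Under bounded noise, a budget equal to a fixed multiple of the drift bound is therefore enough to drive the error to zero. The same allowance imposed on every step is not.

## VI. Conclusion

The protection that randomization gives against arbitrary noise depends on how fast the probe can move. For a fixed condition number $\kappa\ge2$, $\rho\ge C_1\kappa\sqrt d$ and fast sampling, we found the exact order of the tracking error under a speed limit and under a travel budget. The dependence on $\kappa$ and the rates for smaller $\rho$ remain open. The constants were not optimized, and the logarithmic gains are asymptotic.

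## Appendix

We use the Azuma–Hoeffding and Efron–Stein inequalities in their standard forms [16]. Two lemmas prepare the proof of Theorem 2.

*Lemma 1:* For $p=0,2,3$:

a) Adding $h_0+h_1\mathbf 1\{t>\sigma\}$ to every $y_t$ adds $h_1$ to $J_p$.

b) $|J_p(y)-J_p(y')|\le4n\max_t|y_t-y_t'|$.

c) If $v\in\mathcal N_p$ is independent of $\sigma$, then $EJ_p(v)^2\lesssim c^2k^{-p}$.

*Proof of Lemma 1:* The case $p=0$ is immediate, so let $p\in\{2,3\}$.

The addition in a) increases $Z_0$ and each $Z_j$ with $\varepsilon_j=1$ by $h_1$. It leaves each $Z_j$ with $\varepsilon_j=-1$ unchanged. This gives a).

Each $Z_j$ is 2-Lipschitz in the maximum norm, and $G$ decreases with slope at least $k^{-1/2}$. Both rules thus have Lipschitz constant at most $2(k+1)\sqrt k\le4n$, which gives b).

For c), apply the rules to $y=v$. Given $v$ and $I_{j-1}$, the number $Z_j$ is fixed and $I_j$ is a uniformly chosen quarter. In particular $\varepsilon_j$ is conditionally centered.

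*Case $p=2$.* Given $v$, the means $A_j$ of $v$ over $I_j$ form a martingale, and $Z_j^2\le8E[(A_j-A_{j-1})^2\mid v,I_{j-1}]$. Hence
$$E\Big(\sum_j\varepsilon_jZ_j\Big)^2=\frac12\sum_{j\ge1}EZ_j^2\le4Ev_\sigma^2\le4c^2 .$$
The numerator of $J_2$ therefore has second moment at most $16c^2$. The denominator exceeds $k/8$ outside an event that depends only on $\sigma$ and has probability at most $e^{-k/32}$. Given $\sigma$, the numerator has second moment at most $4c^2(k+1)^2$. Thus $EJ_2^2\lesssim c^2k^{-2}$.

*Case $p=3$.* Fix $v$ and put $b=32c/k$. We have $G(0)=Z_0/\sqrt k+\sum_j\varepsilon_j\psi(Z_j)$, where the sum is a martingale with increments bounded by $2b$. Therefore $EG(0)^2\lesssim c^2/k$, and always
$$|J_3|\le\sqrt k\,|G(0)|\le66c\sqrt k .$$
This settles $k<4$. For $k\ge4$, Azuma's inequality gives $P(|G(0)|>2c)\le2e^{-k/8192}$.

Call scale $j$ *calm* if the maximum of $v$ on each quarter of $I_{j-1}$ is within $b$ of its maximum on $I_{j-1}$. On a calm scale $|Z_j|\le b$. Call $j$ a *success* in either of two cases:

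- it is calm and $\varepsilon_j=1$;
- it is not calm and $\max_{I_j}v<\max_{I_{j-1}}v-b$.

Given $I_{j-1}$, a success has probability at least $1/4$. So there are at least $k/8$ successes, except with probability $e^{-k/32}$. The maximum can drop by at most $2c$ in total, so at most $2c/b=k/16$ successes are of the second kind.

Hence at least $k/16$ scales are calm and have $\varepsilon_j=1$. For these scales $\psi(Z_j-h)=Z_j-h$ when $|h|\le b$, so $G$ decreases on $[-b,b]$ with slope at least $k/16$. If also $|G(0)|\le2c=kb/16$, then $|J_3|\le16|G(0)|/k$. Altogether,
$$EJ_3^2\lesssim k^{-2}EG(0)^2+c^2k\,e^{-k/8192}\lesssim c^2k^{-3}.\qquad\blacksquare$$

*Lemma 2:* Let $\nabla f$ be $M$-Lipschitz, let $u$ be a Bernoulli direction, and put $D_f(u)=f(z+\beta u)-f(z-\beta u)$. Then
$$\Big\|\frac d{2\beta}E\,uD_f(u)-\nabla f(z)\Big\|\le2M\beta,\qquad ED_f(u)^2\le\frac{4\beta^2}{d}\big(\|\nabla f(z)\|+2M\beta\big)^2 .$$

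*Proof of Lemma 2:* Let $\Gamma_i$ be the mean of $\partial_if$ over the segment from $z+\beta u$ to the point obtained by reversing the $i$th sign of $u$. Then $|\Gamma_i-\partial_if(z+\beta u)|\le M\beta/\sqrt d$, so $\|\Gamma-\nabla f(z)\|\le2M\beta$.

Changing the $i$th sign from minus to plus changes $f(z+\beta u)$ by $2\beta\Gamma_i/\sqrt d$. By symmetry of $u$, this gives $\frac d{2\beta}E\,uD_f(u)=E\Gamma$. By the Efron–Stein inequality it also gives
$$ED_f(u)^2\le4\operatorname{Var}f(z+\beta u)\le4\beta^2E\|\Gamma\|^2/d .\qquad\blacksquare$$

### Proof of Theorem 1

Take $r=R_p$ under (B) and $r=R$ under (S), and let $\beta=r\rho/K$. By (3), $r\ge\beta\ge s\ge\delta$. Since $\rho^2\ge K$, we also have
$$r^2\le dc/\mu. \tag{8}$$

*Step 1: functions.* Fix a smooth concave nondecreasing function $\chi$ with $\chi(\zeta)=\zeta$ on $[0,1]$ and $\chi$ constant on $[2,\infty)$. Let $\chi_1(\zeta)=\chi(\zeta)/\zeta$ and $\Phi(x)=\chi_1(\|x\|)x$.

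The map $\Phi$ is the identity on the unit ball and is bounded by 2. Its Jacobian is symmetric with eigenvalues $\chi'$ and $\chi_1$, so $\Phi$ is 1-Lipschitz. Differentiation shows that the Hessian of $\langle\theta,\Phi(\cdot)\rangle$ has norm at most $B\|\theta\|$, where
$$B=\max\Big\{1,\ \sup_\zeta\big(3|\chi_1'(\zeta)|+\zeta|\chi_1''(\zeta)|\big)\Big\}$$
is an absolute constant. Put $\phi(x)=3Br\,\Phi(x/(3Br))$ and $\bar\mu=3\mu/2$. For $\|\theta\|\le r$ define
$$F(x;\theta)=\bar\mu\big(\tfrac12\|x\|^2-\langle\theta,\phi(x)\rangle+\tfrac12\|\theta\|^2\big).$$
Its Hessian in $x$ lies between $\mu I$ and $2\mu I$, and its minimum point is $\theta$. Also
$$F(x;\theta')-F(x;\theta)=\bar\mu\langle\theta'-\theta,\phi(\theta)-\phi(x)\rangle+\tfrac12\bar\mu\|\theta'-\theta\|^2 .$$
Hence $F_t=F(\cdot;\theta_t)$ satisfies Assumptions 2 and 3 whenever Assumption 1 holds.

*Step 2: drift.* All variables $\eta$ below are independent and have the density $\gamma(\zeta)=\cos^2(\pi\zeta/2)$ on $[-1,1]$. Extended by zero, $\gamma$ is continuously differentiable. Its score $\xi=\gamma'/\gamma$ has mean zero and variance $\pi^2$.

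Let $N=\lceil r/\delta\rceil\le2r/\delta$. Divide time into epochs with local times $t=0,\ldots,2N-1$, and use fresh variables in each epoch. Set
$$w=\frac r{\sqrt d}(\eta^1,\ldots,\eta^d),\qquad\lambda_t=1-\frac{|t-N|}N,\qquad\theta_t=\lambda_tw .$$
Then Assumption 1 holds and $\theta_N=w$.

*Step 3: noise.* Each local time $t\ge1$ receives a parent $t^-<t$ and an amplitude $b_t$. Define
$$v_t=\tfrac c2\lambda_t^2\eta_*+v_t',\qquad v_t'=v'_{t^-}+b_t\eta_t .$$

For (B) with $p=0$, take $t^-=t-1$ and $b_t=c$. Let $v_0'$ be the last value of $v'$ in the previous epoch, or zero in the first epoch. Then $|v_t-v_{t-1}|\le2c$. In this case all times form a single level.

In the other cases take $v_0'=0$ and $k=\lceil\log_2(\beta/s)\rceil$, so that $k+1\le2\ell$ by (3). If $2^k$ divides $t$, give $t$ the level $j=k$ and the parent $t^-=0$. Otherwise let $2^j$ be the largest power of two dividing $t$, and give $t$ the level $j$ and the parent $t^-=t-2^j$, as in [10]. Choose
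$$b_t=\frac{c}{2\sqrt{k+1}}\ \ (p=2),\qquad b_t=\frac{c}{2(k+1)}\ \ (p=3),\qquad b_t=\frac c{10}\,2^{(j-k)/3}\ \ \text{under (S)} .$$
Each $v_t'$ contains at most one term from each level. So the noise belongs to $\mathcal N_2$, $\mathcal N_3$ and $\mathcal N_3$, respectively.

Fix an algorithm obeying (S) or (B) in this environment. Infinitely many epochs satisfy $\sum_{t=1}^NE\|x_t-x_{t-1}\|\le4Ns$, since otherwise the average travel would be at least $2s$. It suffices to prove $E\|\hat\theta_N-w\|^2\gtrsim r^2$ in each such epoch. We may assume that this expectation is finite.

*Step 4: the score.* Put $g_t=\bar\mu\lambda_t\phi(x_t)$, so that $g_0=0$, and define
$$o_*=\tfrac12\bar\mu\|w\|^2+\tfrac c2\eta_*,\qquad o_t=-\langle w,g_t-g_{t^-}\rangle+b_t\eta_t\quad(1\le t\le N).$$
Condition on $\omega$ and on all earlier epochs. We have
$$y_t=\tfrac12\bar\mu\|x_t\|^2+\lambda_t^2o_*+\big[v_t'-\langle w,g_t\rangle\big],$$
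and the bracket equals its value at $t^-$ plus $o_t$. By induction, $g_t$ is a function of $o_*,o_1,\ldots,o_{t-1}$, and $\hat\theta_N$ is a function of $o=(o_*,o_1,\ldots,o_N)$.

The joint density of $(w,o)$ is therefore a product of shifted and rescaled copies of $\gamma$. For fixed $o$ it is continuously differentiable and compactly supported in $w$. Its logarithmic gradient in $w$ is
$$S=\frac{\sqrt d}r\big(\xi(\eta^i)\big)_{i\le d}-\frac{2\bar\mu}c\,w\,\xi(\eta_*)+\sum_{t=1}^N\frac{g_t-g_{t^-}}{b_t}\,\xi(\eta_t).$$

*Step 5: removing well-measured directions.* Let $\Lambda=\sum_{t=1}^N\|g_t-g_{t-1}\|$. We have $\|g_t-g_{t-1}\|\lesssim\mu(\|x_t-x_{t-1}\|+\delta)$. So, for some $C_3$,
$$\|g_t\|\le C_3\mu r,\qquad E\Lambda\le C_3\mu r\rho .$$
Let $h=2C_3\mu\beta$ and define *anchors* as follows. Start with $\bar g_0=0$. Set $\bar g_t=g_t$ if $\|g_t-\bar g_{t-1}\|>h$, and $\bar g_t=\bar g_{t-1}$ otherwise.

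If $\rho\ge d$, then $\beta=r$ and the anchor never changes. If $\rho<d$, the expected number of changes is at most $E\Lambda/h\le d/2$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\bar g_0,\ldots,\bar g_N$. It is a function of $o$, and $E\operatorname{tr}\Pi\ge d/2$.

The remainders $\tilde g_t=g_t-\bar g_t$ have norm at most $h$ and total variation at most $2\Lambda$. Let $a_t$ be the shorter of the vectors $g_t-g_{t^-}$ and $\tilde g_t-\tilde g_{t^-}$. Let $\tilde S$ be $S$ with $a_t$ in place of $g_t-g_{t^-}$. Then $\Pi S=\Pi\tilde S$.

Integrate by parts in $w$ with $o$ fixed, and then remove the conditioning. This gives
$$\frac d2\le E\operatorname{tr}\Pi=E\langle\Pi(\hat\theta_N-w),S\rangle\le\big(E\|\hat\theta_N-w\|^2\big)^{1/2}\big(E\|\tilde S\|^2\big)^{1/2}. \tag{9}$$
Each $a_t$ is determined before $\eta_t$ enters, so the terms of $\tilde S$ are orthogonal in $L^2$. By (8), $\mu^2r^2/c^2\le d^2/r^2$. Hence
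$$E\|\tilde S\|^2\lesssim\frac{d^2}{r^2}+\sum_{t=1}^N\frac{E\|a_t\|^2}{b_t^2}.$$

*Step 6: summing over levels.* Put
$$H=\mu^2\beta r\rho=\frac{d^2c^2}{r^2}\Big(\frac rR\Big)^4 .$$
Within a level $j<k$, and within the single level used for $p=0$, the intervals $(t^-,t]$ are disjoint. The sum of $E\|a_t\|^2$ over such a level is thus at most $2h\cdot2E\Lambda\lesssim H$. Level $k$ contains at most $N/2^k\le Ns/\beta$ times, each with $\|a_t\|\le h$. It also contributes $\lesssim H$.

Under (B), the choices of $b_t$ now give
$$\sum_tE\|a_t\|^2/b_t^2\lesssim H\ell^p/c^2=d^2/r^2 .$$

Under (S), a level $j<k$ contains at most $N/2^j$ times, each with $\|a_t\|\lesssim\mu2^js$. Since $2^ks<2\beta$, this level contributes $\lesssim2^{j-k}H$. Therefore
$$\sum_tE\|a_t\|^2/b_t^2\lesssim\frac H{c^2}\sum_{j\le k}2^{(j-k)/3}\lesssim d^2/r^2 .$$

In every case $E\|\tilde S\|^2\lesssim d^2/r^2$, and (9) yields $E\|\hat\theta_N-w\|^2\gtrsim r^2$. $\blacksquare$

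### Proof of Theorem 2

Let $F$ and $\theta$ be the function and its minimum point at the start of a block or cycle. Let $e=z-\theta$, and let $e'$ be the corresponding error at the next start. The constant $C_1$ is chosen last.

*Travel budget.* By (3), $16X^{1/4}\le\tau\le17\beta/s$. Hence $k\gtrsim\ell$, $n^2\le\tau$ and
$$\tau\delta\le17\beta/\rho=17r/K\le\beta .$$
For local times $t\le n$, Assumption 2 gives $|F_t(x_t)-F(x_t)|\le nM\delta(\|e\|+2\beta)$. Let $\nu$ be $J_p$ applied to the noise alone. Lemma 1 shows that $J_p=D_F(u)+\nu+\zeta$, where
$$|\zeta|\le68M\beta(\|e\|+2\beta)/\rho, \tag{10}$$
$$E\nu^2\lesssim c^2(r/R)^4=\mu^2r^2\beta^2K/d^2. \tag{11}$$

The direction $u$ is independent of $(F,z,e,\nu)$. Thus $E\langle e,u\rangle\nu=0$ and $E[\,|\langle e,u\rangle|\mid e]\le\|e\|/\sqrt d$. Take $C_1$ so large that $34M\sqrt d/\rho\le\mu/8$. Assumption 3, Lemma 2, (10) and (11) then give
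$$E\langle e,\hat g\rangle\ge\tfrac78\mu E\|e\|^2-3M\beta E\|e\|\ge\tfrac34\mu E\|e\|^2-C\mu\kappa^2\beta^2,$$
$$E\|\hat g\|^2\lesssim dM^2(E\|e\|^2+\beta^2)+\mu^2r^2K. \tag{12}$$

Write $a=\alpha\mu=(C_2\kappa^2K)^{-1}$. For large $C_2$, (12) implies $\alpha^2E\|\hat g\|^2\le\frac a2E\|e\|^2+ar^2$. Therefore
$$E\|e-\alpha\hat g\|^2\le(1-a)E\|e\|^2+Ca\kappa^2r^2 .$$
The minimum moves by at most $\tau\delta\lesssim a\kappa^2r$ during the block, so
$$E\|e'\|^2\le\Big(1+\frac a2\Big)E\|e-\alpha\hat g\|^2+\Big(1+\frac2a\Big)(\tau\delta)^2\le\Big(1-\frac a2\Big)E\|e\|^2+Ca\kappa^4r^2 .$$
It follows that $\limsup E\|e\|^2\lesssim\kappa^4r^2$. Within a block the error changes by at most $\tau\delta\le r$, which proves the bound on the residual.

It remains to check (B). By (12),
$$\limsup E\|z'-z\|^2\lesssim a^2(\kappa^6d+K)r^2\lesssim\beta^2\,\frac{\kappa^2d+K}{\rho^2}.$$
For large $C_1$ this upper limit is at most $\beta^2$. The probe travels at most $4\beta+\|z'-z\|$ per block. Its expected travel per step is thus asymptotically at most $5\beta/\tau<s$.

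*Speed limit.* A leg lasts at most $3\beta/s$ steps, and a cycle has $3m$ legs. So the minimum moves by at most $18r$ per cycle.

Let $t_i$ be the time at which $y_i^-$ is recorded, and let $f_i=F_{t_i}-\langle\nabla F(z),\cdot\rangle$. By Assumption 2, $\|\nabla f_i(z)\|\le18Mr$ and
$$y_i^+-y_i^-=2\beta\langle\nabla F(z),u_i\rangle+D_{f_i}(u_i)+\zeta_i+\nu_i .$$
Here $\zeta_i$ is the change of the function value at $z+\beta u_i$ during one leg, so $|\zeta_i|\le3M\beta(\|e\|+19r)/\rho$. The noise differences satisfy $|\nu_i|\le2c$. The recording times are nonrandom, so the $f_i$ and $\nu_i$ are independent of the directions of this cycle.

By (6), the first terms contribute exactly $\nabla F(z)$ to $\hat g$, and $\|\frac dm\sum_iu_iq_i\|^2\le\frac dm\sum_iq_i^2$ for any numbers $q_i$. The other contributions to $\hat g$ are bounded as follows.

- The $\zeta_i$ contribute at most $\frac\mu4(\|e\|+19r)$ when $C_1$ is large.
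- The $D_{f_i}(u_i)$ contribute $\lesssim Mr\sqrt d$ surely. By Lemma 2, their contribution has second moment $\lesssim M^2r^2$.
- The $\nu_i$ contribute at most $\sqrt d\,c/\beta=\mu r\sqrt{K/d}\le\mu r\sqrt\rho$ surely. By (6), their contribution has second moment at most $d^2c^2/(\beta^2m)\le\mu^2r^2$.

Consequently, for large $C_1$,
$$\|\hat g-\nabla F(z)\|\le\tfrac\mu4\|e\|+W,\qquad EW^2\lesssim M^2r^2,\qquad 0\le W\le M\rho r/64 .$$
For $0<\alpha\le\mu/M^2$, Assumption 3 gives $\|e-\alpha\nabla F(z)\|\le(1-\alpha\mu/2)\|e\|$. Hence
$$\|e'\|\le(1-\alpha\mu/4)\|e\|+\alpha W+18r. \tag{13}$$

Put $e_*=\kappa\rho r/8$, so that $W\le\mu e_*/8$. If $\|e\|\ge e_*$, then $\|\hat g\|\le2M\|e\|$, and (7) gives $\alpha\mu\|e\|/8\ge\rho r/(64\kappa)$. For large $C_1$, (13) then yields $\|e'\|\le\|e\|-r$. If $\|e\|\le e_*$, then (13) yields $\|e'\|\le e_*+18r\le2e_*$.

So after a nonrandom number of cycles, $\|e\|\le2e_*$ holds permanently. From then on $\|\hat g\|\le3Me_*$, which forces $\alpha=\mu/M^2$ in (7). Minkowski's inequality applied to (13) gives
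$$(E\|e'\|^2)^{1/2}\le\Big(1-\frac1{4\kappa^2}\Big)(E\|e\|^2)^{1/2}+Cr .$$
Within a cycle the error changes by at most $18r$, so the residual is at most $C\kappa^2R$. $\blacksquare$

## References

[1] J. Kiefer and J. Wolfowitz, "Stochastic estimation of the maximum of a regression function," *Ann. Math. Statist.*, vol. 23, no. 3, pp. 462–466, 1952.

[2] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Autom. Control*, vol. 37, no. 3, pp. 332–341, 1992.

[3] B. T. Polyak and A. B. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization," *Probl. Inf. Transm.*, vol. 26, no. 2, pp. 126–133, 1990.

[4] O. Granichin, "Randomized algorithms for stochastic approximation under arbitrary disturbances," *Autom. Remote Control*, vol. 63, no. 2, pp. 209–219, 2002.

[5] A. Akhavan, E. Chzhen, M. Pontil, and A. B. Tsybakov, "Gradient-free optimization of highly smooth functions: Improved analysis and a new algorithm," *J. Mach. Learn. Res.*, vol. 25, 2024.

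[6] O. Granichin and N. Amelina, "Simultaneous perturbation stochastic approximation for tracking under unknown but bounded disturbances," *IEEE Trans. Autom. Control*, vol. 60, no. 6, pp. 1653–1658, 2015.

[7] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Oper. Res.*, vol. 63, no. 5, pp. 1227–1244, 2015.

[8] R. Patel, "When is tracking affordable? A movement-budget feasibility threshold for dynamic regret," arXiv:2611.02812, 2026.

[9] N. Cesa-Bianchi, O. Dekel, and O. Shamir, "Online learning with switching costs and other adaptive adversaries," in *Adv. Neural Inf. Process. Syst.*, 2013.

[10] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," in *Proc. ACM Symp. Theory of Computing*, 2014.

[11] C. Gan, "Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret," arXiv:2611.29438, 2026.

[12] K. Bairaktari, M. E. Dahl, and K. G. Larsen, "The binary tree mechanism is optimal for differentially private continual counting," arXiv:2607.00876, 2026.

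[13] C. Harrison and E. Leeman, "Tight lower bounds for differentially private continual counting," arXiv:2609.17650, 2026.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[15] S. Bhatnagar, M. C. Fu, S. I. Marcus, and I.-J. Wang, "Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences," *ACM Trans. Model. Comput. Simul.*, vol. 13, no. 2, pp. 180–209, 2003.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford, U.K.: Oxford Univ. Press, 2013.
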